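# Consistency of the Gibbs-Based BIC in the Over-Parameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical case for the Bayesian Information Criterion (BIC) is that it finds the true model. Chen, Bu and Wornell extended BIC to random feature (RF) models with more parameters than samples. We ask whether their criterion finds the true width $p_*$ when $p_*$ itself exceeds the sample size $n$. If the noise level and the prior are chosen by the same criterion, the selected width misses $p_*$ by order $(p_*/n)^2$, and no method does better. The relative error therefore vanishes if and only if $p_*=o(n^2)$. When $p_*/n$ converges, we find the limit law of the error and show that the probability of exact recovery is the largest possible. This probability is below one: for $p_*/n\ge1.26$ the criterion charges less for a superfluous feature than the classical AIC. With the noise level fixed in advance, consistency holds inside an explicit window and fails outside it. We also prove a finite-sample bound for every activation function and every set of inputs.

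## 1 Introduction

Among finitely many nested regular models, BIC selects the smallest correct one with probability tending to one [2]. AIC overshoots with positive probability [3, 4]. The difference comes from the penalty per parameter, which is $\log n$ for BIC and $2$ for AIC.

Chen, Bu and Wornell [1] derive both criteria from the Gibbs algorithm. Their BIC remains meaningful for $p>n$, and in their experiments it prefers over-parameterized RF models. Those experiments have no true width, so they do not show whether the preferred width is the right one.

Suppose then that a teacher uses the first $p_*>n$ features. Its weights cannot be recovered, and many narrower models can interpolate the data. Yet each feature used by the teacher has a slightly inflated squared correlation with the labels. We show that the Gibbs-based BIC makes optimal use of this signal. The contributions are as follows.

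1. For arbitrary random features and a correct prior, the error is $O((p_*/\mathrm{df})^2)$ whenever this is small compared with $p_*$. Here df is the effective number of parameters. The bound does not depend on the number of candidates (Theorem 1).
2. For the RF model with tuned hyperparameters, the error is of order $(p_*/n)^2$. A lower bound for all selectors matches the tail exponent up to a constant (Theorem 2).
3. In the proportional regime, we find the limit law and the optimal probability of exact recovery (Theorem 3).
4. We determine how wrong a fixed noise level can be before consistency is lost (Theorem 4).

**Related Work.** Consistency of Bayes factors in growing dimension is studied in [5, 6], for models with fewer parameters than samples. Extended BICs [7, 8] allow many candidate features but need a sparse true model. For over-parameterized models, [9, 10] study the marginal likelihood and its dependence on dimension, rather than recovery of a true order. I know of no earlier order-selection result for a dense true model with $p_*>n$.

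The scale $n^2$ is familiar from another problem. With a given set of Gaussian covariates, the signal strength can be estimated at the optimal rate $\sqrt p/n$ [11, 12]. Two-sided random walks are the classical limits in change-point problems [13]. The proofs below use entropy and peeling arguments for likelihoods [14], concentration of quadratic forms in random features in the spirit of [15], and the evidence update used in [16].

## 2 Preliminaries

### 2.1 Nested Random Feature Models

Let $X\in\mathbb R^{n\times d}$ hold the inputs, and let $F_1,F_2,\dots$ be i.i.d. $\mathcal N(0,I_d)$, independent of $X$. For an activation function $f$, set
$$b_j=f(XF_j/\sqrt d)\in\mathbb R^n,\qquad B_p=[b_1,\dots,b_p],\qquad A_p=B_pB_p^\top .$$
The model of width $p$ has likelihood $\mathcal N(B_pw,\sigma^2I)$ and prior $w\sim\mathcal N(0,tI_p)$. The ridge parameter of [1] is $\lambda=\sigma^2/(nt)$. The labels come from a teacher of width $p_*$:
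$$Y=B_{p_*}w+\epsilon .$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\xi$ for a standard normal variable.

### 2.2 The Gibbs-based BIC

Let $m_p$ be the marginal likelihood. By [1, Proposition 2], the criterion $\mathrm{BIC}^-$ equals $-\frac1n\log m_p(Y)$, and so does $\mathrm{BIC}^+$ after averaging over the posterior draw. We study this exact value. Minimizing it amounts to minimizing
$$\Lambda(p,\sigma^2,t)=Y^\top\Sigma_p^{-1}Y+\log\det\Sigma_p,\qquad \Sigma_p=\sigma^2I+tA_p .$$

Define
$$H_{j,p}=t\,b_j^\top\Sigma_p^{-1}b_j,\qquad \mathrm{df}_p=\sum_{j\le p}H_{j,p}\le\min(n,p).$$
For $j\le p$ we have $H_{j,p}\in[0,1]$. The number $\mathrm{df}_p$ is the trace of the ridge smoother.

## 3 Width Selection with Arbitrary Features

The first result uses only the symmetry of the features. It covers every activation function, every set of inputs and every $\lambda>0$.

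**Theorem 1** (proved in Appendix B). *Let $b_1,b_2,\dots$ be exchangeable random vectors in $\mathbb R^n$. Let $w\sim\mathcal N(0,tI)$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$ be independent of each other and of the features. Let $\hat p$ minimize $\Lambda(p,\sigma^2,t)$ over $1\le p\le P$, where $P\ge p_*$ is arbitrary. There are absolute constants $C,c>0$ such that*
$$\mathbb P(|\hat p-p_*|\ge k)\le C\,\mathbb E\exp\Big(-c\sqrt k\,\frac{\mathrm{df}_{p_*}}{p_*}\Big),\qquad 1\le k\le p_* .$$

*Sketch of Proof.* The matrices $\Sigma_p$ increase with $p$, so the squared Fisher–Rao distance is superadditive along them. This keeps $\Sigma_{\hat p}$ within bounded distance of the truth. By exchangeability, $k$ features typically contribute at least order $k(\mathrm{df}/p_*)^2$ to the squared distance. ∎

## 4 Width Selection for the Over-Parameterized RF Model

When $t$ is known, the size of the labels already carries information about $p_*$. We now treat $\sigma$ and $t$ as unknown and allow non-Gaussian teachers. Fix $\sigma_*,s,r_0>0$. Let $L\ge2$ be any constant such that $\sigma_*^2$, $s$ and $s(1+1/r_0)$ lie in $(1/L,L)$.

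**Assumption 1.** The rows of $X$ are i.i.d. $\mathcal N(0,I_d)$, and $n\le Ld$. The function $f$ is locally Lipschitz with polynomially bounded derivative, $\mathbb Ef(\xi)=0$ and $\mathbb Ef(\xi)^2=1$.

**Assumption 2.** The true width satisfies $r_0n\le p_*\le n^L/2$. With $t_*=s/p_*$, the variables $w_j/\sqrt{t_*}$ and $\epsilon_i/\sigma_*$ are independent of each other and of $(X,F)$. They have mean zero, variance one and sub-Gaussian norm at most $L$.

We call the teacher *Gaussian* if these variables are normal. Both assumptions hold throughout this section, and constants may depend on $f,\sigma_*,s,r_0,L$.

The *tuned* BIC selects the first coordinate $\hat p$ of a minimizer of $\Lambda$ over
$$\Theta=\big\{(p,\sigma^2,t):\ 1\le p\le n^L,\ \ \sigma^2\in[1/L,L],\ \ (n+p)t\in[1/L,L]\big\}.$$

### 4.1 The Optimal Rate

**Theorem 2** (proved in Appendix D). *The following hold for $1\le k\le p_*$.*

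*(i) The tuned BIC satisfies*
$$\mathbb P(|\hat p-p_*|\ge k)\le C\exp(-c\,kn^2/p_*^2)+o(1),$$
*where the $o(1)$ term, as $n\to\infty$, is uniform in $k$ and $p_*$.*

*(ii) Let $\mathbb P_p$ denote the Gaussian teacher with width $p$, weight variance $s/p$ and noise variance $\sigma_*^2$. Every selector $\tilde p(X,F,Y)$ satisfies*
$$\max_{p\in\{p_*,\,p_*+k\}}\mathbb P_p(|\tilde p-p|\ge k/2)\ge\tfrac14\exp(-C\,kn^2/p_*^2).$$

If $p_*=o(n^2)$, part (i) gives $\hat p-p_*=O_P((p_*/n)^2)$ and hence $\hat p/p_*\to1$ in probability. If $p_*\ge cn^2$, part (ii) shows that no method reliably distinguishes width $p_*$ from width $2p_*$, even knowing $\sigma_*$ and $s$.

*Sketch of Proof.* After centering, the matrices $b_jb_j^\top$ are nearly orthogonal and have Frobenius norm about $n$. A change of $k$ in the width therefore moves $\Sigma_p$ by order $n\sqrt k/p_*$, in a direction that $\sigma$ and $t$ cannot reproduce. ∎

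**Remark 1.** For a Gaussian teacher, the posterior mean captures a fraction $\mathbb E\,\mathrm{df}_{p_*}/p_*\le n/p_*$ of $\mathbb E|w|^2$. So for $n\ll p_*\ll n^2$, BIC counts the weights while learning almost nothing about their values.

### 4.2 The Proportional Regime

For $h\in(0,1)$, let $\kappa=\kappa(h)=-\log(1-h)/h$. This function is increasing, and $1<\kappa<1/(1-h)$. With i.i.d. standard normals $\xi_j$, define $Z_0=0$ and
$$Z_k=h\sum_{j=1}^k(\kappa-\xi_j^2),\qquad Z_{-k}=h\sum_{j=1}^k\Big(\frac{\xi_{-j}^2}{1-h}-\kappa\Big),\qquad k\ge1 .$$
Both halves drift to $+\infty$, and $Z$ has a unique minimizer almost surely.

**Theorem 3** (proved in Appendix E). *Let the teacher be Gaussian and let $p_*/n\to r<\infty$. Suppose that $\mathrm{df}_{p_*}/p_*$, evaluated at $(\sigma_*^2,t_*)$, converges in probability to a constant $h$. Then $0<h<1$, and the following hold.*

*(i) For the tuned BIC, $\hat p-p_*$ converges in law to $\arg\min_kZ_k$. In particular,*
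$$\mathbb P(\hat p=p_*)\to\psi(h)=\exp\Big(-\sum_{k\ge1}\frac{\mathbb P(\chi^2_k>k\kappa)+\mathbb P(\chi_k^2<k(1-h)\kappa)}{k}\Big).$$
*Moreover, $\sqrt{1-h}\le 2\psi(h)/(h(\kappa-1))\le1$, so $\psi(h)\sim h^2/4$ as $h\to0$.*

*(ii) Every sequence of selectors $\tilde p$ satisfies*
$$\limsup_{N\to\infty}\ \limsup_{n\to\infty}\ \frac1N\sum_{j=1}^N\mathbb P_{p_*+j}(\tilde p=p_*+j)\le\psi(h).$$

Under the further condition $\mathbb Ef'(\xi)=0$ imposed in [1], the convergence of $\mathrm{df}_{p_*}/p_*$ is automatic (Lemma 4). Its limit is $h(r)$, where $\lambda=\sigma_*^2r/s$ and
$$h(u)=\frac{2}{1+u+\lambda+\sqrt{(1+u+\lambda)^2-4u}}. \tag{1}$$
This is the root in $(0,1)$ of $\lambda h=(1-h)(1-uh)$. It decreases in $u$ and is less than $1/u$.

**Remark 2.** In fixed dimension, a criterion with penalty $\kappa$ per parameter overfits according to the walk $\sum_j(\kappa-\xi_j^2)$ [3, 4]. So $\kappa(h)$ is the effective penalty of the Gibbs-based BIC. Since $h\le1/r$ and $\kappa(1/1.26)<2$, it is below the AIC penalty whenever $r\ge1.26$. Part (ii) shows that no heavier penalty can improve the chance of exact recovery.

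### 4.3 Fixed Hyperparameters

In [1], $\sigma$ and $\lambda$ are fixed in advance, and it is noted that $\sigma$ does not enter the posterior mean. It does, however, decide whether BIC is consistent.

**Theorem 4** (proved in Appendix F). *Let $\mathbb Ef'(\xi)=0$ and $p_*/n\to r<L$. Fix $\rho>0$, and let $\hat p$ minimize $\Lambda(p,\sigma_*^2/\rho,t_*/\rho)$ over $1\le p\le Ln$. Thus $\lambda$ is correct and $\sigma^2$ is off by the factor $\rho$. With $h(\cdot)$ from (1) and $g(u)=-\log(1-h(u))$, put*
$$\rho_-=(1-h(r))\,\kappa(h(r)),\qquad \rho_+=\inf_{r<u\le L}\frac{\int_r^ug(v)\,dv}{(u-r)\,h(u)} .$$
*Then $1-h(r)<\rho_-<1<\rho_+<1/(1-h(r))$, and the following hold.*

*(i) If $\rho_-<\rho<\rho_+$, then $\hat p-p_*=O_P(1)$.*

*(ii) If $\rho\notin[\rho_-,\rho_+]$, then $\mathbb P(|\hat p-p_*|\ge c'n)\to1$ for some $c'>0$.*

For $r>1$ the window lies inside $(1-1/r,\ r/(r-1))$. For example, at $r=10$ an error of 12% in $\sigma^2$ destroys consistency.

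## 5 Discussion

**What remains of consistency.** Exact recovery with probability tending to one is lost once $p_*$ is proportional to $n$. Recovery up to a vanishing relative error survives until $p_*$ reaches order $n^2$. Both limits apply to every selector.

**The role of the prior.** In fixed dimension, any fixed positive prior variance gives consistency. For $p_*>n$, Theorem 4 requires the scale to be right to a relative accuracy of about $n/p_*$ or better. Tuning removes this requirement, and by Theorem 3 it costs nothing in the limit.

**Scope.** The results concern the Gaussian likelihood and nested candidates that contain the teacher. The teacher's weights are independent and have a common variance. Uncentered activations such as ReLU are covered by Theorem 1 only. The endpoints $\rho=\rho_\pm$ and the limit law for $n\ll p_*\ll n^2$ are not treated.

## Appendix A. A Chaining Bound

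Let $Y=\Gamma\zeta$, where $\|\Gamma\|$ is bounded and $\zeta$ has independent centered coordinates with bounded sub-Gaussian norms. For symmetric $M$, put $Q(M)=Y^\top MY-\mathbb EY^\top MY$. The Hanson–Wright inequality [17] gives
$$\mathbb P(|Q(M)|>x)\le2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big). \tag{2}$$
All nets below are in Frobenius norm.

**Lemma 1.** *Let $\mathcal M$ be a set of symmetric matrices with Frobenius norms at most $\eta$. Suppose that for every $\tau\le\eta$ it has a $\tau$-net of size at most $(R\eta/\tau)^4$, where $R\ge2$. Then for $x\ge0$,*
$$\mathbb P\Big(\sup_{M\in\mathcal M}|Q(M)|>C\eta(\log R+x)\Big)\le e^{-x}.$$

*Proof.* Start from $0$ and approximate $M$ in nets of radius $2^{-i}\eta$, $i\ge1$. At level $i$ there are at most $(R2^i)^8$ possible increments, each of norm at most $3\cdot2^{-i}\eta$. By (2), $|Q|$ exceeds $C2^{-i}\eta u$ on a given increment with probability at most $2e^{-u}$, for $u\ge1$. Take $u=x+i+1+8\log(R2^i)$ and sum over increments and levels. ∎

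## Appendix B. Proof of Theorem 1

For positive definite matrices let $\delta(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$. This metric is invariant under congruence and satisfies $\delta(\Sigma,\Sigma')\ge\|\log\Sigma-\log\Sigma'\|_F$ [18, §6.1]. It follows that
$$\delta(\Sigma,\Sigma'')^2\ge\delta(\Sigma,\Sigma')^2+\delta(\Sigma',\Sigma'')^2\qquad\text{if }\Sigma\preceq\Sigma'\preceq\Sigma''. \tag{3}$$
Indeed, we may take $\Sigma'=I$. Then $\log\Sigma''$ and $-\log\Sigma$ are positive semidefinite and have nonnegative inner product.

Write $\delta(p,q)=\delta(\Sigma_p,\Sigma_q)$. In Steps 1 and 2 we condition on the features.

**Step 1: one short interval.** Let $J$ be an interval of widths with an endpoint $q$, such that $\delta(p,q)\le\eta\le1$ for all $p\in J$. Put $M_p=\Sigma_q^{1/2}\Sigma_p^{-1}\Sigma_q^{1/2}-I$, so that $\|M_p\|_F\le2\eta$.

The matrices $M_p$ are monotone in $p$, so squared Frobenius distances are superadditive along them too. A greedy choice therefore gives a $\tau$-net of size at most $1+4\eta^2/\tau^2$.

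Under the density $m_q$, the vector $\zeta=\Sigma_q^{-1/2}Y$ is standard normal, and
$$2\log(m_p/m_q)=-\zeta^\top M_p\zeta+\log\det(I+M_p)\le-(\zeta^\top M_p\zeta-\operatorname{tr}M_p).$$
By Lemma 1 we can fix an absolute constant $\eta$ such that $U=\max_{p\in J}m_p/m_q$ satisfies $\int U^2m_q\le2$. Hölder's inequality then gives
$$\mathbb P\Big(\max_{p\in J}m_p\ge m_{p_*}\Big)\le\int(Um_q)^{2/3}m_{p_*}^{1/3}\le2^{1/3}\Big(\int\sqrt{m_qm_{p_*}}\Big)^{2/3}.$$

If $\Sigma_{p_*}^{-1}\Sigma_q$ has eigenvalues $e^{l_i}$, the last integral equals $\prod_i\cosh(l_i/2)^{-1/2}$. The function $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at zero, so it is subadditive. The product is thus at most $\cosh(\delta(q,p_*)/2)^{-1/2}$. Hence the probability above is at most $2e^{-\delta(q,p_*)/6}$.

**Step 2: all widths.** Fix $x>0$ and move away from $p_*$ in either direction. Let $q_0$ be the first width with $\delta(q_0,p_*)\ge x$. Let $q_{i+1}$ be the first width after $q_i$ with $\delta(q_{i+1},q_i)>\eta$. By (3), $\delta(q_i,p_*)^2\ge x^2+i\eta^2$.

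Apply Step 1 to each interval from $q_i$ up to, but excluding, $q_{i+1}$. This gives
$$\mathbb P(\delta(\hat p,p_*)\ge x)\le4\sum_{i\ge0}e^{-(x+\eta\sqrt i)/(6\sqrt2)}\le Ce^{-x/9}. \tag{4}$$

**Step 3: exchangeability.** Let $q=p_*$ or $q=p_*+k$. Since $l\ge1-e^{-l}$ for $l\ge0$,
$$\delta(q-k,q)^2\ge\big\|\Sigma_q^{-1/2}(\Sigma_q-\Sigma_{q-k})\Sigma_q^{-1/2}\big\|_F^2\ge\sum_{q-k<j\le q}H_{j,q}^2=:T_q .$$
By (3) and (4), $\mathbb P(|\hat p-p_*|\ge k)\le C\sum_q\mathbb Ee^{-\sqrt{T_q}/9}$, where the sum is over these two values of $q$.

The vector $(H_{j,q})_{j\le q}$ is exchangeable. Given its unordered values, $T_q$ is a sum of $k$ numbers in $[0,1]$ drawn without replacement. Its conditional mean $\mu$ satisfies
$$\mu\ge k(\mathrm{df}_q/q)^2\ge k\big(\mathrm{df}_{p_*}/(2p_*)\big)^2 .$$
Chernoff's bound holds for sampling without replacement [19], so $T_q\le\mu/2$ has conditional probability at most $e^{-\mu/8}$. The conditional mean of $e^{-\sqrt{T_q}/9}$ is therefore at most $Ce^{-c\sqrt\mu}$. ∎

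## Appendix C. Geometry of the Random Features

Let $x_i$ be the rows of $X$, let $s_i=|x_i|/\sqrt d$, and let $\varrho_{ik}$ be the cosine of the angle between $x_i$ and $x_k$. Standard Gaussian estimates show that, with probability $1-o(1)$,
$$\|X\|^2\le Cd,\qquad\sum_i(s_i-1)^2\le C,\qquad\max_i|s_i-1|\le n^{-2/5},\qquad\max_{i\ne k}|\varrho_{ik}|\le n^{-2/5}.$$
From now on we condition on such an $X$, unless stated otherwise. Write $b=b_1$ and $K=\mathbb Ebb^\top$, and let $\|\cdot\|_\nu$ be the $L^\nu$ norm.

**Lemma 2.** *For every $\nu\ge2$, vector $v$ and symmetric matrix $M$,*
$$\|v^\top b\|_\nu\le C_\nu|v|,\qquad\|b^\top Mb-\operatorname{tr}KM\|_\nu\le C_\nu\|M\|_F .$$
*Also $\|K\|\le C$ and $\operatorname{tr}K=(1+o(1))n$. If $\mathbb Ef'(\xi)=0$, then $\|K-I\|_F^2=o(n)$.*

*Proof.* We have $\|f(s_i\xi)-f(\xi)\|_2\le C|s_i-1|$. This gives the estimate of $\operatorname{tr}K$, and also $|\mathbb Eb|\le C$.

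A locally Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\|\phi-\mathbb E\phi\|_\nu\le C_\nu\||\nabla\phi|\|_\nu$ [20]. With $u=XF_1/\sqrt d$ and gradients taken in $F_1$,
$$|\nabla(v^\top b)|^2\le C\sum_if'(u_i)^2v_i^2,\qquad|\nabla(b^\top Mb)|^2\le C\sum_if'(u_i)^2(Mb)_i^2 .$$
The triangle inequality in $L^{\nu/2}$ gives the first moment bound, and hence $\|K\|\le C$. For the second, use also Cauchy–Schwarz and the first bound for each row of $M$.

Finally, $K_{ik}=\sum_lc_l(s_i)c_l(s_k)\varrho_{ik}^l$, where $c_l(s_i)$ are the orthonormal Hermite coefficients of $f(s_i\,\cdot)$. If $\mathbb Ef'(\xi)=0$, then $c_0(s_i)$ and $c_1(s_i)$ are $O(n^{-2/5})$. So $K_{ik}=O(n^{-4/5})$ for $i\ne k$, while $K_{ii}=1+O(n^{-2/5})$. ∎

**Lemma 3.** *With probability $1-o(1)$, the following hold for all $1\le p,q\le n^L$.*

*(a) $\|A_p\|\le C(n+p)$.*

*(b) $\|A_p/p-A_q/q\|_F^2\le2n^2|1/p-1/q|$.*

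*(c) $\operatorname{dist}_F(A_p,\operatorname{span}\{I,A_q\})^2\ge\frac12n^2p\,|p-q|/\max(p,q)$. This also holds for $q=0$, with $A_0=0$.*

*Proof.* For (a) we use [21, Corollary 2]. It states that if $z_1,\dots,z_N$ are i.i.d., centered and isotropic in $\mathbb R^n$, with $N\ge2n$ and bounded fifth moments in every unit direction, then with probability at least $1-1/n$,
$$\Big\|\frac1N\sum_jz_jz_j^\top-I\Big\|\le C\Big(\frac{\max_j|z_j|^2}N+\sqrt{\frac nN}\Big).$$
Apply this to $z_j=(\pm b_j+v_j)/\sqrt{\alpha}$. Here $\alpha=1+\|K\|$, the signs are independent and uniform, and the $v_j$ are independent $\mathcal N(0,\alpha I-K)$.

By Lemma 2 and Gaussian tail bounds, with probability $1-o(1)$ we have $\max_{j\le2n^L}|z_j|^2\le Cn$, and $\|[v_1,\dots,v_N]\|\le C\sqrt N$ for all $N\ge2n$. A union bound over the $O(\log n)$ values $N=2^in\le2n^L$, $i\ge1$, gives $\|B_N\|\le C\sqrt N$ for each of them. Monotonicity in $p$ gives (a).

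For (b) and (c), let $\Pi$ be either the identity or the Frobenius projection onto $\{I,K\}^\perp$. Put $E_j=\Pi(b_jb_j^\top-K)$. By Lemma 2, $\|\langle E_j,M\rangle\|_\nu\le C_\nu\|M\|_F$. The projection removes at most two coordinates, each bounded in $L^\nu$, and $\|K\|_F\le C\sqrt n$. Lemma 2 with $M=I$ therefore gives
$$\big\|\,\|E_j\|_F^2-(\operatorname{tr}K)^2\big\|_\nu\le C_\nu n^{3/2}.$$

For an interval $J$ let $S_J=\sum_{j\in J}E_j$. The Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $L^\nu$ norm of $\|S_J\|_F$ by $C_\nu n\sqrt{|J|}$. Conditioning on earlier terms and applying Burkholder's inequality, we get for disjoint intervals $J,J'$ that
$$\Big\|\sum_{i<j\text{ in }J}\langle E_i,E_j\rangle\Big\|_\nu\le C_\nu n|J|,\qquad\|\langle S_J,S_{J'}\rangle\|_\nu\le C_\nu n\sqrt{|J||J'|}.$$
There are polynomially many pairs of intervals. Markov's inequality with large $\nu$ shows that, with probability $1-o(1)$, simultaneously for all disjoint $J,J'$ and all real $x,y$,
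$$\|xS_J+yS_{J'}\|_F^2=(1+o(1))\,n^2\big(x^2|J|+y^2|J'|\big).$$

Take $J=[1,\min(p,q)]$ and $J'=(\min(p,q),\max(p,q)]$. With $\Pi$ the identity, this gives (b). With $\Pi$ the projection, it gives (c), because
$$\min_x\sum_j(1_{j\le p}-x1_{j\le q})^2=\frac{p\,|p-q|}{\max(p,q)} .\qquad∎$$

**Lemma 4.** *Let $\sigma$ be fixed, let $\sigma^2/(nt)\to\lambda\in(0,\infty)$, and put $h_p=\mathrm{df}_p/p$. Fix $L'$. With probability $1-o(1)$, uniformly in $1\le j,p\le L'n$, the number $h_p$ is bounded away from $0$ and $1$, and*
$$H_{j,p}=h_p+o(1)\quad(j\le p),\qquad H_{j,p}=\frac{h_p}{1-h_p}+o(1)\quad(j>p).$$
*If $\mathbb Ef'(\xi)=0$, then also $h_p=h(p/n)+o(1)$.*

*Proof.* Let $a_p=t\operatorname{tr}K\Sigma_p^{-1}$. By Lemmas 2 and 3(a), $c\le a_p\le C$. For $j>p$, Lemma 2 gives $\|H_{j,p}-a_p\|_\nu\le C_\nu n^{-1/2}$.

For $j\le p$, the Sherman–Morrison formula gives $H_{j,p}=x/(1+x)$, where $x=tb_j^\top(\Sigma_p-tb_jb_j^\top)^{-1}b_j$. Removing one feature changes $a_p$ by at most $t\|K\|/\sigma^2$. Hence $\|x-a_p\|_\nu\le C_\nu n^{-1/2}$ too. A union bound, followed by averaging over $j\le p$, gives $h_p=a_p/(1+a_p)+o(1)$ and both estimates.

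If $\mathbb Ef'(\xi)=0$, then $a_p=t\operatorname{tr}\Sigma_p^{-1}+o(1)$. Since $\sigma^2\operatorname{tr}\Sigma_p^{-1}=n-\mathrm{df}_p$,
$$\lambda a_p+\frac pn\cdot\frac{a_p}{1+a_p}=1+o(1).$$
The left side increases in $a_p$ with slope at least $\lambda$. It equals one at $h(p/n)/(1-h(p/n))$. ∎

## Appendix D. Proof of Theorem 2

**Part (i).** Condition on features satisfying Lemma 3. For $\theta=(p,\sigma^2,t)\in\Theta$, write $\Sigma_\theta$ for the covariance matrix. Let $\theta_*$ be the true parameter, and put
$$\Sigma_*=\Sigma_{\theta_*}=\mathbb EYY^\top,\qquad\Delta(\theta)=\|\Sigma_\theta-\Sigma_*\|_F,\qquad M_\theta=\Sigma_\theta^{-1}-\Sigma_*^{-1}.$$
By Lemma 3(a), every $\Sigma_\theta$ has spectrum in $[1/L,C]$. So inversion is $C$-Lipschitz on this family, and Appendix A applies to $Y$. If $\mu_i$ are the eigenvalues of $\Sigma_\theta^{-1}\Sigma_*$, then
$$\Lambda(\theta)-\Lambda(\theta_*)=Q(M_\theta)+\sum_i(\mu_i-1-\log\mu_i)\ge Q(M_\theta)+c_0\Delta(\theta)^2. \tag{5}$$

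*Separation.* Applying Lemma 3(c) in both directions gives
$$\Delta(\theta)^2\ge\frac{n^2|p-p_*|}{2\max(p,p_*)}\max(t^2p,\ t_*^2p_*). \tag{6}$$
In particular, if $|p-p_*|\ge k$ and $k\le p_*$, then $\Delta(\theta)^2\ge s^2kn^2/(4p_*^2)$.

*Covering.* Let $R\ge1\ge\tau$. We claim that $\{\Sigma_\theta:\Delta(\theta)\le R\}$ has a $\tau$-net of size at most $(CR/\tau)^4$.

Suppose $\Delta(\theta)\le R$. If $p<r_0n/2$, then $t\ge c/n$, and (6) gives $p\le CR^2$. Otherwise $t\ge c/p$, and (6) gives $n^2|1/p-1/p_*|\le CR^2$. So there is a set of at most $CR^2/\tau^2$ widths $q$ such that every such $p$ satisfies $n^2|1/p-1/q|\le\tau^2$ for one of them.

By Lemma 3(b) and $tp\le L$, the matrix $\Sigma_\theta$ is then within $C\tau$ of $\sigma^2I+(tp/q)A_q$. This matrix lies in the plane $\operatorname{span}\{I,A_q\}$. The part of that plane within $CR$ of $\Sigma_*$ has a $\tau$-net of size $(CR/\tau)^2$. Rescaling $\tau$ proves the claim.

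*Peeling.* Split the shell $R\le\Delta(\theta)\le2R$ into at most $(CR)^4$ pieces on which $\Sigma_\theta$ varies by at most one. Pick $\theta_0$ in each piece.

Since $\|M_{\theta_0}\|_F\le CR$ and $\|M_{\theta_0}\|\le C$, inequality (2) gives $|Q(M_{\theta_0})|\le c_0R^2/4$ except with probability $2e^{-cR^2}$. By Lemma 1, $|Q(M_\theta-M_{\theta_0})|\le c_0R^2/4$ throughout the piece, except with probability $Ce^{-cR^2}$. Summing over pieces and dyadic shells, and using (5), we obtain
$$\mathbb P\Big(\exists\theta\in\Theta:\ \Delta(\theta)\ge R,\ \ \Lambda(\theta)-\Lambda(\theta_*)<\tfrac{c_0}2\Delta(\theta)^2\Big)\le Ce^{-cR^2}. \tag{7}$$
After enlarging $C$, this holds for all $R>0$. A minimizer satisfies $\Lambda(\theta)\le\Lambda(\theta_*)$, so separation and (7) give (i).

**Part (ii).** Here we do not condition on $X$. Two centered Gaussian laws with covariances $\Sigma,\Sigma'\succeq\sigma_*^2I$ have symmetrized KL divergence
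$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\frac{\|\Sigma-\Sigma'\|_F^2}{2\sigma_*^4}. \tag{8}$$
Let $q=p_*+k$. Given the features, the covariances of the two teachers differ by $s(A_{p_*}/p_*-A_q/q)$. The $b_j$ are i.i.d. given $X$, so
$$D(\mathbb P_{p_*}\|\mathbb P_q)\le C\,\mathbb E|b|^4\,(1/p_*-1/q)\le Ckn^2/p_*^2 .$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-D}$. Apply this to the test that compares $\tilde p$ with $p_*+k/2$. ∎

## Appendix E. Proof of Theorem 3

Lemma 4 gives $0<h<1$. Put $a=h/(1-h)$, so that $\log(1+a)=h\kappa$. Fix $k$, and let $p_0=p_*-k$ and $J=\{p_0+1,\dots,p_*+k\}$. In this proof we write the hyperparameters as $\vartheta=(\sigma,\lambda)$. Their true value $\vartheta_*$ converges to a positive limit.

**Step 1: the limit at $\vartheta_*$.** Let $T_\lambda=(I+A_{p_0}/(\lambda n))^{-1}$. For $i,j\in J$, define
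$$G_{ij}=\frac{b_i^\top T_\lambda b_j}{\lambda n},\qquad z_j=\frac{b_j^\top T_\lambda Y}{\sigma\sqrt{\lambda n}} .$$
For $p\in J$, the Woodbury identity gives
$$\Lambda(p,\vartheta)-\Lambda(p_0,\vartheta)=\log\det(I+G)-z^\top(I+G)^{-1}z, \tag{9}$$
where $G$ and $z$ are restricted to indices in $(p_0,p]$.

At $\vartheta_*$ we have $G\to aI$ in probability. For the diagonal this is Lemma 4, since $|\mathrm{df}_{p_0}-\mathrm{df}_{p_*}|\le k$. The other entries are $O_P(n^{-1/2})$ by Lemma 2.

Given the features, $z$ is centered Gaussian with covariance $G+GPG$, where $P$ projects onto the indices $j\le p_*$. So the $z_j$ converge to independent normals, with variance $a(1+a)$ for $j\le p_*$ and variance $a$ for $j>p_*$. In the limit, adding feature $j$ changes (9) by $\log(1+a)-z_j^2/(1+a)$. Therefore
$$\big(\Lambda(p_*+i,\vartheta_*)-\Lambda(p_*,\vartheta_*)\big)_{|i|\le k}\Rightarrow(Z_i)_{|i|\le k}. \tag{10}$$

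**Step 2: nearby hyperparameters.** We claim that replacing $\vartheta_*$ by any random $\vartheta=\vartheta_*+o_P(1)$ changes (9) by $o_P(1)$. The dependence on $\sigma$ is through a scalar factor, so it suffices to treat $\lambda$.

We have $\|\partial_\lambda T_\lambda\|\le1/\lambda$ and $|b_j|^2=O_P(n)$. So $G$ is locally Lipschitz in $\lambda$ with constant $O_P(1)$.

Write $Y=Y_0+\sum_{p_0<i\le p_*}w_ib_i$. The sum contributes $\sum_iG_{ji}w_i/\sqrt t$ to $z_j$, which is again locally Lipschitz with constant $O_P(1)$. For $j\in J$, the vector $b_j$ is independent of $(A_{p_0},Y_0)$, and $\mathbb E|Y_0|^2\le Cn$. So $n^{-1/2}b_j^\top(\partial_\lambda T_\lambda)Y_0$ is bounded in $L^2$, locally uniformly in $\lambda$. Integrating in $\lambda$, the oscillation of $n^{-1/2}b_j^\top T_\lambda Y_0$ over an interval of length $\tau$ around the true value has expectation at most $C\tau$. This proves the claim.

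**Step 3: tuning.** For $|p-p_*|\le k$, let $\vartheta_p$ minimize $\Lambda(p,\cdot)$ within $\Theta$, and call the minimum $\bar\Lambda(p)$. For large $n$, the value $\vartheta_*$ and a fixed neighborhood of it are admissible for all these widths.

By (10), $\bar\Lambda(p)\le\Lambda(\theta_*)+O_P(1)$. So (7) gives $\Delta(p,\vartheta_p)=O_P(1)$. Since $t\|A_p-A_{p_*}\|_F=O_P(1)$, the minimizing values satisfy
$$\|(\sigma^2-\sigma_*^2)I+(t-t_*)A_{p_*}\|_F=O_P(1).$$
Lemma 3(c) with $q=0$ gives $t-t_*=O_P(n^{-3/2})$. Lemma 3(a) then gives $\sigma^2-\sigma_*^2=O_P(n^{-1/2})$. Thus $\vartheta_p=\vartheta_*+o_P(1)$, and with probability tending to one,
$$\Lambda(p,\vartheta_p)-\Lambda(p_*,\vartheta_p)\le\bar\Lambda(p)-\bar\Lambda(p_*)\le\Lambda(p,\vartheta_{p_*})-\Lambda(p_*,\vartheta_{p_*}).$$
By Step 2, the convergence (10) holds for $\bar\Lambda$ as well.

The sequence $\hat p-p_*$ is tight by Theorem 2, and the values of $Z$ are almost surely distinct. Letting $k\to\infty$ gives $\hat p-p_*\Rightarrow\arg\min Z$.

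**Step 4: the constant.** We use classical fluctuation identities [22, Chapter VIII]. A random walk $S$ with continuous steps satisfies
$$\mathbb P(S_k>0\text{ for all }k\ge1)=\exp\Big(-\sum_{k\ge1}\frac{\mathbb P(S_k\le0)}k\Big).$$
Applying this to the two independent halves of $Z$ gives the formula for $\psi(h)$.

For the bounds, note that $S_k=Z_k/2$ is the log-likelihood ratio of $\mathcal N(0,1)^{\otimes k}$ to $\mathcal N(0,\frac1{1-h})^{\otimes k}$ under the first law. Under the second law, this log-likelihood ratio process is distributed as $(-Z_{-k}/2)_k$.

Let $\ell$ be the first positive value of $S$. Duality and Wald's identity show that the right half of $Z$ stays positive with probability $\mathbb ES_1/\mathbb E\ell$. A change of measure shows that the left half stays positive with probability $1-\mathbb Ee^{-\ell}$. Hence
$$\psi(h)=\frac{h(\kappa-1)}2\cdot\frac{\mathbb E(1-e^{-\ell})}{\mathbb E\ell}.$$
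Since $0<\ell\le h\kappa/2$, the last ratio lies between $e^{-h\kappa/2}=\sqrt{1-h}$ and $1$.

**Step 5: optimality.** Fix $N$. In each $\mathbb P_{p_*+j}$, replace the weight variance $s/(p_*+j)$ by $t_*$. On the event of Lemma 3, the covariance changes by $O(n^{-1/2})$ in Frobenius norm. By (8) and Pinsker's inequality, the law changes by $o(1)$ in total variation.

For the $N$ modified laws, the average probability of success is maximized by maximum likelihood. That rule minimizes $\Lambda(\cdot,\vartheta_*)$ over the $N$ widths. Step 1 applies to each modified teacher. So under the $j$th, the probability of success tends to
$$\mathbb P\big(Z_i>0\text{ for all }i\ne0\text{ with }1-j\le i\le N-j\big).$$
This tends to $\psi(h)$ as $j$ and $N-j$ grow. Averaging over $j$ proves (ii). ∎

## Appendix F. Proof of Theorem 4

Let $\bar g(u)$ be the average of $g$ between $r$ and $u$, with $\bar g(r)=g(r)$. Put $a(u)=h(u)/(1-h(u))$, so that $g=\log(1+a)$. The functions $h$, $a$ and $g$ are continuous and decreasing.

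For $r<u\le L$ we have $\bar g(u)\ge g(u)\ge\kappa(h(L))h(u)$, so $\rho_+>1$. Letting $u\downarrow r$ gives $\rho_+\le\kappa(h(r))$. The other inequalities for $\rho_\pm$ follow from $1<\kappa(h)<1/(1-h)$.

Evaluate $\Sigma_p$ and $H_{j,p}$ at the true hyperparameters, and condition on features satisfying Lemmas 3 and 4. Up to an additive constant, the criterion is
$$\Lambda_p=\rho\,Y^\top\Sigma_p^{-1}Y+\log\det\Sigma_p .$$

**The mean.** We have $\log\det\Sigma_j-\log\det\Sigma_{j-1}=-\log(1-H_{j,j})$, and
$$\mathbb E\,Y^\top(\Sigma_p^{-1}-\Sigma_{p_*}^{-1})Y=\begin{cases}-\sum_{p_*<j\le p}H_{j,p},&p>p_*,\\ \ \ \,\sum_{p<j\le p_*}H_{j,p},&p<p_*.\end{cases}$$
So by Lemma 4, uniformly in $p$,
$$\mathbb E(\Lambda_p-\Lambda_{p_*})=|p-p_*|\,\big(\gamma_\pm(p/n)+o(1)\big). \tag{11}$$
Here the sign is that of $p-p_*$, and
$$\gamma_+(u)=\bar g(u)-\rho h(u),\qquad\gamma_-(u)=\rho a(u)-\bar g(u).$$

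On $[r,L]$ we have $\gamma_+(u)\ge(\rho_+-\rho)h(u)$. Since $\log(1+a)/a$ decreases in $a$, on $[0,r]$ we have
$$\gamma_-(u)\ge\rho a(u)-g(u)\ge(\rho-\rho_-)\,a(u),$$
with equality at $u=r$.

**The fluctuations.** The matrix $\Sigma_p^{-1}-\Sigma_{p_*}^{-1}$ has bounded operator norm and rank at most $|p-p_*|$. By (2) and a union bound, for every $\tau>0$,
$$\mathbb P\Big(\exists p:\ |p-p_*|\ge k,\ \ |Q(\Sigma_p^{-1}-\Sigma_{p_*}^{-1})|>\tau|p-p_*|\Big)\le C_\tau e^{-c_\tau k}. \tag{12}$$

**Conclusion.** If $\rho_-<\rho<\rho_+$, both $\gamma_\pm$ are bounded below by a positive constant on their intervals. Then (11) and (12) give $\hat p-p_*=O_P(1)$.

If $\rho>\rho_+$, then $\gamma_+(u)<0$ for some $u\in(r,L]$. If $\rho<\rho_-$, then $\gamma_-(u)<0$ for $u$ slightly below $r$. In either case there is $c>0$ such that $\Lambda_{\hat p}-\Lambda_{p_*}\le-cn$ with probability tending to one.

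On the other hand, (2), (11) and (12) give $\Lambda_p-\Lambda_{p_*}\ge-C|p-p_*|-O_P(1)$ uniformly in $p$. Hence $|\hat p-p_*|\ge c'n$ with probability tending to one. ∎
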